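# How Many Microclusters Does Spectral Connectivity Projection Pursuit Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a dataset can be compressed while preserving, up to relative error, the second eigenvalue of the graph Laplacian of every univariate projection. Fix a dimension $d\ge2$ and a kernel $\exp(-t^p)$ with $p\ge1$. Let $R$ be the radius of the data in units of the scaling parameter, and put
$$\gamma=\max\Big\{\frac{d+1}{2},\ \frac{p(d-1)}{2}\Big\}.$$
We show that any $N$ points have a weighted subset of size $R^{\gamma+o(1)}\,\mathrm{poly}(\epsilon^{-1}\log N)$ with relative error $\epsilon$, for both the standard and the normalised Laplacian. The exponent $\gamma$ is optimal for weighted subsets, even if the eigenvalue may be wrong by a factor $\exp(R^c)$ for a small $c>0$. It is optimal for arbitrary weighted points if $p(d-1)\ge d+1$, or if the approximation must also hold when the projected data are clamped to an arbitrary interval, as ours does. For the Gaussian kernel the exponent is $3/2$ in the plane and $d-1$ in higher dimensions, whereas the existing guarantee gives $2d$.

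**keywords:** Spectral clustering · projection pursuit · microclusters · coresets · incidence geometry

## 1 Introduction

Spectral clustering measures how easily a dataset can be split in two by the second eigenvalue of a graph Laplacian. Hofmeyr, Pavlidis and Eckley (2015) proposed searching for the projection of the data which minimises this eigenvalue. Every step of the search involves all pairs of observations. They therefore first replace the data by $m$ weighted points, the centres of *microclusters*, and use this one summary for all projections.

Their error bound requires every microcluster to have a small radius. For data in a ball of radius $R$, measured in units of the scaling parameter, it guarantees relative error $\epsilon$ with $O((R^2/\epsilon)^d)$ microclusters for the Gaussian kernel, and $O((R/\epsilon)^d)$ for the Laplace kernel. The authors found that far fewer suffice in practice. Their bound also does not cover the normalised Laplacian, which is the one they recommend.

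Several related compression problems have been studied. Yan et al. (2009) and Jourdan et al. (2025) reduce the number of vertices in the spectral clustering of a single graph. Phillips and Tai (2018) give nearly optimal coresets for kernel density estimates, with additive error. Additive error is of little use here, since at a well separated projection the eigenvalue is exponentially small. The $\epsilon$-kernels of Agarwal et al. (2004) preserve the extent of every projection, but not the gaps inside it. We know of no earlier improvement of the microcluster bound, and of no lower bound.

In this paper we determine how far that bound can be improved, for univariate projections in fixed dimension. The optimal exponents of $R$ for weighted subsets are as follows.

| Kernel | Hofmeyr et al. (standard Laplacian) | Optimal (both Laplacians) |
|---|---|---|
| Laplace | $d$ | $(d+1)/2$ |
| Gaussian, $d=2$ | $4$ | $3/2$ |
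| Gaussian, $d\ge3$ | $2d$ | $d-1$ |

Two obstructions compete. Across one wide gap the eigenvalue is very sensitive to the shape of the facing clusters, and recording this shape takes about $R^{p(d-1)/2}$ points. Inside the data, about $R^{(d+1)/2}$ points can each be the only bridge over a narrow gap in some projection. We show that nothing worse can occur, at these scales or at any in between.

The second obstruction links the problem with Heilbronn's triangle problem. Our upper bound adapts the incidence method of Cohen, Pohoata and Zakharov (2025). Our lower bound builds on the number field construction of Pohoata (2026), which in turn develops that of Hunter et al. (2026).

Section 2 fixes the definitions. Section 3 states the upper bound, and Section 4 the geometric results behind it. Section 5 states the lower bounds. All proofs are in Appendix A.

## 2 Background

Fix $d\ge2$ and $p\ge1$, and let $k(t)=\exp(-t^p)$. After rescaling the data we may take the scaling parameter to be one. Then $p=1$ gives the Laplace kernel and $p=2$ the Gaussian kernel. Let $\mathcal X=\{x_1,\dots,x_N\}$, with $N\ge2$, lie in the ball of radius $R\ge2$ about the origin of $\mathbb R^d$.

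**Definition 1.** A *summary* of size $m\ge2$ consists of centres $z_1,\dots,z_m\in\mathbb R^d$ and positive integer counts $n_1,\dots,n_m$ with total at most $2N$. It is a *subset summary* if its centres form a subset of the data. A *view* is a pair $(v,\Delta)$, where $v$ is a unit vector and the *window* $\Delta\subseteq\mathbb R$ is a closed interval.

The data form a summary of themselves, with unit counts. The centres and counts of any microclustering into at least two groups also form a summary.

Let $T_\Delta$ send each real number to the nearest point of $\Delta$. In a given view put $y_i=T_\Delta(v^\top z_i)$ and
$$A_{ij}=n_in_j\,k(|y_i-y_j|),\qquad D=\mathrm{diag}\Big(\sum_jA_{ij}\Big),\qquad M=\mathrm{diag}(n_i).$$
The standard and normalised Laplacians are
$$L=M^{-1/2}(D-A)M^{-1/2},\qquad L_{\mathrm N}=D^{-1/2}(D-A)D^{-1/2}.$$
These are the reduced matrices of Hofmeyr et al. (2015, Section 5). The window $\Delta=\mathbb R$ gives the Euclidean metric. A bounded window gives their outlier-resistant metric, in the limit where its distance reducing parameter tends to zero.

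The second smallest eigenvalue is
$$\lambda_2=\min_{f\text{ non-constant}}\frac{\mathcal E(f)}{\min_{b\in\mathbb R}\sum_iq_i(f_i-b)^2},\qquad \mathcal E(f)=\sum_{i<j}A_{ij}(f_i-f_j)^2,\tag{1}$$
where $q_i=n_i$ for $L$, and $q_i=D_{ii}$ for $L_{\mathrm N}$.

Throughout, $\beta=(d+1)/2$ and $\gamma=\max\{\beta,p(d-1)/2\}$. Constants $C$, and those implied by $\lesssim$, may depend on $d$, $p$ and an arbitrary fixed $\eta>0$.

## 3 Small Summaries for Spectral Connectivity

The following theorem is our upper bound.

**Theorem 2.** *For every $\eta>0$ and $\epsilon\in(0,1/2]$, the dataset $\mathcal X$ has a subset summary of size*
$$m\le C\,R^{\gamma+\eta}\big(\epsilon^{-1}\log 2N\big)^{C_d},$$
*where $C_d$ depends only on $d$, with the following property. In every view, $\lambda_2(L)$ and $\lambda_2(L_{\mathrm N})$ are within a factor $e^{\epsilon}$ of their values for $\mathcal X$.*

In particular, a projection which is optimal for the summary is within a factor $e^{2\epsilon}$ of optimal for the data, however small the optimal value is.

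The proof divides each projection into bins, which become finer near wide gaps. We show that the eigenvalue is essentially determined by the total count in each bin. These counts are preserved by sensitivity sampling (Langberg and Schulman, 2010), in which a point is retained with high probability if it has few close neighbours in some projection. The size of the sample then depends on how many points can be isolated in this way.

## 4 Connection to Incidence Geometry

A *flag* $\omega=(a,b,c)\in\mathbb R^{d-1}\times\mathbb R\times\mathbb R^{d-1}$ represents the point $(a,b)$ together with the hyperplane of slope $c$ through it. The height of the point of $\omega'$ above the hyperplane of $\omega$ is
$$h(\omega,\omega')=b'-b-c^\top(a'-a).$$
Define the boxes
$$B(\omega;u,w,t)=\{\omega':\|a'-a\|\le u,\ \|c'-c\|\le w,\ |h(\omega,\omega')|\le t\},$$
and let $\Omega=B(0;1,1,1)$. The map
$$\omega'\mapsto\Big(\frac{a'-a}{u},\ \frac{h(\omega,\omega')}{uw},\ \frac{c'-c}{w}\Big)$$
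takes $B(\omega;u,w,uw)$ onto $\Omega$ and divides all heights by $uw$. We call it *rescaling*.

Cohen et al. (2025) proved that if each of $n$ points in the unit square lies on a line which misses all the other points by $\delta$, then $n\le\delta^{-3/2-o(1)}$. A point at the edge of a cluster has empty space on one side only. We therefore need the following one-sided variant, in every dimension.

**Proposition 3.** *Let $0<\delta\le1$. Let $S\subset\Omega$ be finite and non-empty, with $h(\omega,\omega')\notin[\delta,2\delta]$ for all $\omega,\omega'\in S$. Then there are $\omega\in S$ and $u,w\in(0,1]$ with $uw=\delta$ such that*
$$|S|\lesssim\delta^{-\beta-\eta}\,|S\cap B(\omega;u,w,\delta)|.$$

The proof follows the strategy of Cohen et al. The boxes, the passage to a uniform subset, the estimate from stable directions and the use of Roth's high–low inequality are all taken from their work. We select the scale by a different argument.

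The next lemma counts points which are isolated at a fine scale and also lie close to a wide gap. Both exponents in $\gamma$ arise from it.

**Lemma 4.** *Let $0<\theta\le1$ and $0<u\le1\le g\le2R$. Let $Y$ be a finite set in the ball of radius $R$. Suppose that each $x\in Y$ has a unit vector $v_x$ such that*
$$v_x^\top(x'-x)\notin[-\theta u,\theta u]\cup(u,g)\qquad\text{for all }x'\in Y\setminus\{x\}.$$
*Then*
$$|Y|\lesssim\Big(\frac{R}{\theta g}\Big)^{\beta+\eta}\Big(\frac gu\Big)^{(d-1)/2}.$$

## 5 Limits on Speeding up Computation

The exponent in Theorem 2 cannot be lowered, even if a very crude approximation is accepted.

**Theorem 5.** *Fix either Laplacian. For every $\eta>0$ there is $c>0$ such that the following holds for all sufficiently large $R$. Call a summary* accurate *in a view if its $\lambda_2$ is within a factor $\exp(R^c)$ of that of the data. For each statement below there is a dataset of at most $R^{pd}$ points in the ball of radius $R$ for which it is true.*

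*(a) Every summary which is accurate in all views $(v,\mathbb R)$ has size at least $R^{p(d-1)/2-\eta}$.*

*(b) Every subset summary which is accurate in all views $(v,\mathbb R)$ has size at least $R^{(d+1)/2-\eta}$.*

*(c) Every summary which is accurate in all views $(v,\Delta)$ has size at least $R^{(d+1)/2-\eta}$.*

Parts (a) and (c) apply to every microclustering, however it is computed.

For part (b) it is not enough to find many points which are each alone in a slab. The eigenvalue responds mainly to the largest gap in a projection, so deleting such a point may have almost no effect. We add to Pohoata's configuration a line of points containing holes, whose widths increase with the algebraic trace of their midpoints. Each designated point then bridges a hole wider than every hole left open in the same projection.

## 6 Conclusions

For univariate projections in fixed dimension, we have determined the power of $R$ needed to preserve spectral connectivity by a weighted subset. The same power is needed by arbitrary summaries when all windows are allowed, and also without windows when $p(d-1)\ge d+1$. The latter case includes the Gaussian kernel for all $d\ge3$.

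For arbitrary centres without windows and $p(d-1)<d+1$, our results only place the exponent between $p(d-1)/2$ and $(d+1)/2$. The centres in Theorem 2 are data points, and we do not know whether the centroids of a partition can do as well. We have not optimised the dependence on $\epsilon$ or the time taken to build the summary. Multivariate projections remain open.

## Appendix A Proofs

### A.1 Proof of Proposition 3

We first need a lemma about Lipschitz functions. The idea of choosing an extremal slope is borrowed from Preiss (1990). For a function $F$ of two variables write
$$\partial F(P,s)=F(P+se_1)+F(P+se_2)-2F(P),\qquad s\ge0.$$

**Lemma 6.** *Let $F$ be Lipschitz on the triangle $\{x,y\ge0,\ x+y\le1\}$, with $F(0)=0$ and $F>0$ on the side $x+y=1$. For every $\epsilon>0$ and integer $K\ge1$ there are $P$ and $t>0$, with $P$ and $P+(K+1)te_1$ in the triangle, such that*
$$\partial F(P+jte_1,s)>-\epsilon t$$
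*for $j=0,\dots,K$ and all $s$ for which this is defined.*

**Proof.** Call a function on the triangle, or on the positive quadrant, *bad* if no such $P$ and $t$ exist. Suppose $F$ is bad and has Lipschitz constant $\ell$. Let $Z$ be the set of $\zeta\in\mathbb R^2$ with $\zeta_1+\zeta_2>0$ for which some bad $\ell$-Lipschitz function $G$ on the quadrant satisfies $G(0)=0$ and $G(P)\ge\zeta^\top P$ everywhere.

Suppose that $G$ is $\ell$-Lipschitz and $\partial G(P,s)\ge\kappa s$ for all $s$, where $\kappa>0$. If $P'\ge P$ coordinatewise, then $\partial G(P',s)\le0$ forces $s\le4\ell\|P'-P\|/\kappa$. This bounds the values of $s$ which witness badness. Badness therefore passes to locally uniform limits of $(G(P+\lambda\,\cdot)-G(P))/\lambda$ as $\lambda\to0$. It also passes to limits of functions satisfying this inequality at $P=0$ with a common $\kappa$. The Arzelà–Ascoli theorem now gives two facts.

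(i) The set $Z\cap\{\zeta_1+\zeta_2\ge\kappa\}$ is compact for each $\kappa>0$.

(ii) Let $G$ be bad and $\ell$-Lipschitz, and let $G-\psi$ have a global minimum at $P$. In the case of the triangle, assume $P$ is not on the side $x+y=1$. If $\psi$ is differentiable at $P$ and $\inf_{s>0}\partial\psi(P,s)/s>0$, then $\nabla\psi(P)\in Z$.

Applying (ii) to $F$, with $\psi$ a small positive multiple of $x+y$, shows that $Z$ is non-empty. Choose $\zeta\in Z$ to maximise $\zeta_1+\zeta_2$, and subject to this to maximise $\zeta_1$. Take a corresponding $G$ and put $U(P)=G(P)-\zeta^\top P\ge0$.

Let $\phi$ be Lipschitz, and let $\lambda>0$ be small in terms of $\zeta$ and the Lipschitz constant of $\phi$. By (ii), if $U-\lambda\phi$ is minimised at a point $P$ where $\phi$ is differentiable, then $\zeta+\lambda\nabla\phi(P)\in Z$. We apply this twice, using the coordinates $y$ and $z=x-y$.

First we claim that there is $\lambda_0>0$ such that, for all $P$ in the quadrant and $\tau\ge0$,
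$$U(P+(\tau,\tau))\ge\epsilon/2\quad\Longrightarrow\quad U(P)\ge\lambda_0.\tag{2}$$
There is a fixed $\rho>0$ such that $U\ge\epsilon/4$ wherever $y$ and $z$ are within $\rho$ of $y_P+\tau$ and $z_P$. Take $\phi=\phi_1(y)\phi_2(z)$, where both factors are smooth with values in $[0,1]$, and:

- $\phi_2(z_P)=1$, and $\phi_2$ is supported within $\rho$ of $z_P$;
- $\phi_1(y_P)\ge1/2$, $\phi_1'>0$ on $(-\infty,y_P+\tau]$, and $\phi_1=0$ beyond $y_P+\tau+\rho$.

The Lipschitz constant of $\phi$ can be bounded in terms of $\rho$ alone, so we may fix a small $\lambda\le\epsilon/4$ independently of $P$ and $\tau$. If $U(P)<\lambda/2$, then $U-\lambda\phi$ attains a negative minimum. At that point $\phi>0$ and $U<\epsilon/4$, so $y<y_P+\tau$. The two components of $\nabla\phi$, in the original coordinates, then have sum $\phi_1'\phi_2>0$. This contradicts the choice of $\zeta$ and proves (2).

Next apply the badness of $G$ with $P=(n,n)$ and $t=1$. Since $\partial G(P',s)\ge-2U(P')$, some $j\le K$ has $U(n+j,n)\ge\epsilon/2$. One value of $j$ occurs for infinitely many integers $n$. By (2), $U\ge\lambda_0$ on the whole ray $z=j$, and $j\ge1$ because $U(0)=0$. Hence $U\ge\lambda_0/2$ on some strip $|z-j|\le\rho'$.

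Let $\phi_3(z)$ equal $z$ for $z\le j$, fall linearly to $-1$ at $j+\rho'$, and equal $-1$ thereafter. Put $\phi=\phi_3(z)-\theta y$ with $0<\theta<1$. Fix a small $\lambda<\lambda_0/(2j)$, independently of $\theta$. The set $\{U-\lambda\phi\le0\}$ contains the origin, is compact, and lies in $\{z<j\}$. Therefore $\zeta+\lambda(1,-1-\theta)\in Z$. Letting $\theta\to0$ and using (i) gives $\zeta+\lambda(1,-1)\in Z$, a contradiction. $\square$

**Proof of Proposition 3.** For a scale $(u,w,t)$ with $uw\le t$, partition the flags into *cells* as follows. Round $a$ and $c$ to points $\bar a,\bar c$ of grids with meshes $c_0u$ and $c_0w$. Then round $b-\bar c^\top(a-\bar a)$ to a grid of mesh $c_0t$.

If $c_0$ is a small constant, each cell lies in $B(\omega;u,w,t)$ for any of its flags $\omega$. Conversely, for $H\ge1$ a box $B(\omega;Hu,Hw,Ht)$ meets at most $CH^C$ cells. Indeed there are $O(H^{2d-2})$ choices of $\bar a,\bar c$, and for each of them the last quantity varies by $O(H^2t)$.

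Suppose the proposition fails along a sequence of pairs $(\delta,S)$, with the constant tending to infinity. Since $\Omega$ meets at most $C\delta^{-C}$ cells of scale $(\delta,1,\delta)$, we must have $\delta\to0$.

*Step 1: a uniform subset.* Let $Q=\{(x,y,z):x,y\in[0,1],\ 0\le z\le x+y\}$. Take the points of $Q$ in a grid whose mesh is the reciprocal of an integer. Say there are $n$ of them, and consider the $n$ partitions with scales $(\delta^x,\delta^y,\delta^z)$.

For a large constant $C'$, cells with fewer than $\delta^{C'}|S|$ flags contain a vanishing fraction of $S$. By pigeonholing the other flags we find $S_1\subset S$ with $|S_1|\ge|S|/(C\log(1/\delta))^n$ and the following property. For each partition there is $j$ such that every cell meeting $S_1$ has between $2^{-j-1}|S|$ and $2^{-j}|S|$ flags of $S$.

Repeatedly empty any cell, of any partition, which has fewer than $2^{-j-2}|S_1|/n$ remaining flags of $S_1$. At most $2^{j+1}$ cells of that partition meet $S_1$, so at least half of $S_1$ survives. Let $\mu$ be the uniform probability measure on the survivors. In each partition, the occupied cells have equal masses up to a factor $\delta^{o(1)}$.

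Now let the mesh tend to zero sufficiently slowly, and pass to a subsequence. By the comparison between boxes and cells, there is a Lipschitz function $f$ on $Q$ such that
$$\mu\big(B(\omega;H\delta^x,H\delta^y,H\delta^z)\big)=\delta^{f(x,y,z)+o(1)}\tag{3}$$
for each constant $H\ge1$, uniformly over $Q$ and over $\omega$ in the support of $\mu$. We have $f(0,0,0)=0$, and by assumption $f(x,1-x,1)\ge\beta+\eta$.

*Step 2: choice of scale.* Put $\kappa=\min\{\eta,1\}/2$ and $\epsilon=\kappa/4$. Apply Lemma 6, with $K$ large, to
$$F(x,y)=f(x,y,x+y)-(\beta+\kappa)(x+y).$$
The quantity $g(x,y)=f(x,y+t,x+y)-f(x,y,x+y)$ lies in $[0,Ct]$. By telescoping, one of the points $(x,y)=P+jte_1$ with $0\le j\le K$ satisfies
$$g(x,y)-g(x+t,y)\le\epsilon t.\tag{4}$$

Rescale a box of scale $(\delta^x,\delta^y,\delta^{x+y})$ centred in the support of $\mu$. Let $\nu$ be the image of $\delta^{-f(x,y,x+y)}\mu$, restricted to $\|a\|,|b|,\|c\|\le4$. Both $\nu(\Omega)$ and the total mass $\|\nu\|$ are $\delta^{o(1)}$.

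Put $r=\delta^t$ and $\delta_1=\delta^{1-x-y}\le r$. Let $\varrho$ be the image of $\nu\otimes\nu$ under $h$. By hypothesis, $\varrho([\delta_1,2\delta_1])=0$.

*Step 3: many pairs at scale $r$.* For $\omega\in\Omega\cap\operatorname{supp}\nu$, the boxes
$$B(\omega;r,1,r),\qquad B(\omega;1,r,1),\qquad B(\omega;r,r,r)$$
are unaffected by the restriction. By (3), up to factors $\delta^{o(1)}$ they have masses $\alpha_1,\alpha_2,\alpha_3$ which do not depend on $\omega$. By (4), $\alpha_1\alpha_2/\alpha_3\ge r^\epsilon$.

Choose one flag of $\Omega\cap\operatorname{supp}\nu$ from each cube of side $r$ which it meets in a grid on $\mathbb R^{2d-1}$. At least $\delta^{o(1)}/\alpha_3$ flags are chosen. Their slopes occupy at most $\delta^{o(1)}/\alpha_2$ grid cubes, because boxes of the second kind taken from different slope cubes have bounded overlap.

Group the chosen flags by slope cube, and by the interval of length $r$ containing the intercept $e=b-c^\top a$. There are at most $\delta^{o(1)}/(r\alpha_2)$ groups. By Cauchy–Schwarz, at least $\delta^{o(1)}r\alpha_2/\alpha_3^2$ ordered pairs $(\omega,\omega')$ share a group.

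For each such pair, $|h|\le Cr$ on $B(\omega;r,r,r)\times B(\omega';r,1,r)$. These products have bounded overlap. Indeed, up to boundedly many choices, an element of the first factor determines $\omega$ and hence the slope cube of $\omega'$, and an element of the second then determines $\omega'$. Thus
$$\varrho([-Cr,Cr])\ge\delta^{o(1)}r\,\alpha_1\alpha_2/\alpha_3\ge r^{1+\epsilon+o(1)}.\tag{5}$$

*Step 4: high frequencies.* Let $\nu_1$ and $\nu_2$ be the images of $\nu$ under $\omega\mapsto(a,b)$ and $\omega\mapsto(c,e)$. Let $m_i(T)$ be the largest $\nu_i$-mass of a ball of radius $1/T$. We claim that for $T\ge1$,
$$I(T):=\int_{T\le|\tau|\le2T}|\hat\varrho(\tau)|\,d\tau\lesssim T^\beta\sqrt{m_1(T)m_2(T)}\,\|\nu\|.\tag{6}$$
For some function $w$ supported on this annulus, with $|w|\le1$, we have $I(T)=\int W\,d\nu_1$, where
$$W(a,b)=\iint w(\tau)\exp\big(i\tau(b-c^\top a-e)\big)\,d\tau\,d\nu_2(c,e).$$

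Fix a Schwartz function $\chi(a)$ with compactly supported Fourier transform and with $|\chi|\ge1$ on $\|a\|\le4$. The frequencies of $\chi W$ are $O(T)$. Hence $\chi W=(\chi W)*\Psi_T$, where $\Psi_T=T^d\Psi(T\,\cdot)$ for a fixed even Schwartz function $\Psi$. It follows that
$$I(T)\le\|\chi W\|_2\,\big\||\Psi_T|*\nu_1\big\|_2\lesssim\|\chi W\|_2\,\big(T^dm_1(T)\|\nu\|\big)^{1/2}.$$

To estimate $\|\chi W\|_2^2$, apply Plancherel's theorem in $b$. Bound $|w(\tau)|^2$ by $\psi(\tau/T)$, where $\psi\ge0$ is smooth and supported in $1/2\le|\tau|\le3$. Expanding the square gives a constant times the $\nu_2\otimes\nu_2$ integral of
$$\int\psi(\tau/T)\,\widehat{|\chi|^2}\big(\tau(c-c')\big)\exp\big(-i\tau(e-e')\big)\,d\tau.$$
This vanishes unless $\|c-c'\|\lesssim1/T$. In that case two integrations by parts bound it by $CT(1+T|e-e'|)^{-2}$. Thus $\|\chi W\|_2^2\lesssim Tm_2(T)\|\nu\|$, which proves (6).

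The flags counted by $m_1(T)$ and $m_2(T)$ lie in constant dilates of boxes of scales $(1/T,1,1/T)$ and $(1,1/T,1/T)$. For $1\le T\le1/\delta_1$, Eq. (3) and Lemma 6 therefore give $m_1m_2\le r^{-\epsilon+o(1)}T^{-2\beta-2\kappa}$. For larger $T$ we use the monotonicity of $m_i$. Hence
$$I(T)\le r^{-\epsilon/2+o(1)}\times\begin{cases}T^{-\kappa},&1\le T\le1/\delta_1,\\ \delta_1^\kappa(T\delta_1)^\beta,&T>1/\delta_1.\end{cases}\tag{7}$$

*Step 5: the contradiction.* Take smooth, compactly supported probability densities $\Phi$ and $\phi$, with $\Phi>0$ on $[-C,C]$ and $\phi$ supported in $[1,2]$. By (5) and Fourier inversion,
$$r^{\epsilon+o(1)}\le\int\Big(\frac{\Phi(h/r)}{r}-\frac{\phi(h/\delta_1)}{\delta_1}\Big)d\varrho(h)\lesssim\int|\hat\Phi(r\tau)-\hat\phi(\delta_1\tau)|\,|\hat\varrho(\tau)|\,d\tau.$$
The first factor in the last integrand is $O(\min\{r|\tau|,1,(\delta_1|\tau|)^{-d}\})$. The range $|\tau|\le1$ contributes $r^{1+o(1)}$. Summing (7) over dyadic $T$, and using $\kappa<1$ and $\beta<d$, bounds the rest by $r^{\kappa-\epsilon/2+o(1)}$. This is impossible, since $r\to0$ and $\kappa-\epsilon/2>\epsilon$. $\square$

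### A.2 Proof of Lemma 4

Proposition 3 has the following immediate consequence. If distinct flags of $S\subset\Omega$ always satisfy $|h|>2\delta$, then the box it provides contains only one flag, so
$$|S|\lesssim\delta^{-\beta-\eta}.\tag{8}$$

Pass to a constant fraction of $Y$ and rotate, so that each $v_x$ is a positive multiple of $(-c_x,1)$ with $\|c_x\|\le1$. Give $x$ the flag with point $x/R$ and slope $c_x$. Heights between distinct flags then avoid both $[-\theta u/R,\theta u/R]$ and $(2u/R,g/R)$. If $g\le20u$, the result follows from (8).

Otherwise apply Proposition 3 with $\delta=g/(5R)$, and rescale the resulting box. This gives $S\subset\Omega$ with $|Y|\lesssim(R/g)^{\beta+\eta}|S|$. Put $t=10u/g$. Heights between distinct flags of $S$ avoid $[-\theta t/2,\theta t/2]$ and $(t,5)$. Heights in $\Omega$ are at most $4$, so $h\le t$ on all of $S\times S$.

We finish with the covering argument of Dudley (1974), in Minty's parametrisation of monotone sets. Divide $S$ into $O(t^{-(d-1)/2})$ classes, in each of which the vectors $a-c$ form a set of diameter at most $\sqrt t$. For two flags in one class,
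$$(c'-c)^\top(a'-a)=h(\omega,\omega')+h(\omega',\omega)\le2t.$$
Hence $\|a'-a\|^2+\|c'-c\|^2\le5t$. The same identity then gives $h(\omega,\omega')\ge-7t/2$.

Each class therefore lies in a box $B(\omega;3\sqrt t,3\sqrt t,9t)$. After rescaling this box, distinct flags satisfy $|h|>\theta/18$. By (8) the class has $O(\theta^{-\beta-\eta})$ members. Multiplying the three bounds proves the lemma. $\square$

### A.3 Proof of Theorem 2

It suffices to obtain the factor $e^{C\epsilon}$ for small $\epsilon$. Set
$$\Lambda=\log\frac{6N^3}{\epsilon},\qquad\xi=\frac{\epsilon}{p\,3^p\Lambda^2},\qquad\theta=\frac{\xi}{4\log_2(2N)}.$$
For a unit vector $v$ put $t_i=v^\top x_i$. A *gap* is a bounded component of $\mathbb R\setminus\{t_1,\dots,t_N\}$. Define the local scale
$$\rho(t)=\min\Big\{1,\ \min_{\text{gaps }J,\ |J|\ge1}\big(\mathrm{dist}(t,J)+|J|^{1-p}\big)\Big\}.$$
This function is positive and $1$-Lipschitz. Let $N_i(v)$ be the number of $j$ with $|t_j-t_i|\le\theta\rho(t_i)/2$, and let $s_i=\max_v1/N_i(v)$.

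**Lemma 7.** *For each $v$ the projected data can be divided into bins with disjoint convex hulls such that:*

*(i) each bin has diameter at most $\xi\rho(t)$, for every $t$ in its hull;*

*(ii) the bin containing $t_i$ has at least $1/(5s_i)$ members.*

**Proof.** Use the coordinate $\tau(t)=\int_0^t ds/(\theta\rho(s))$. Let $m_j$ be the number of data in the cell $j\le\tau<j+1$. Assign cell $j$ to the index $j^*$ which maximises $m_{j^*}2^{-|j-j^*|}$, breaking ties to the left. By the triangle inequality, all cells from $j$ to $j^*$ inclusive are assigned to $j^*$. Form a bin from the data in the cells with a common $j^*$.

An occupied cell has $|j-j^*|\le\log_2N$, so a bin has $\tau$-length at most $2\log_2(2N)=\xi/(2\theta)$. As a function of $\tau$, $\log\rho$ is $\theta$-Lipschitz. Thus $\rho$ varies by a factor of at most two on the hull, and (i) follows.

If $t_i$ is in cell $j$, then the points counted by $N_i(v)$ are within $\tau$-distance one of it. Hence $N_i(v)\le m_{j-1}+m_j+m_{j+1}\le5m_{j^*}$, which gives (ii). $\square$

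**Lemma 8.** *Fix $v$. Suppose a subset summary has total count between $(1-\epsilon)|B|$ and $(1+\epsilon)|B|$ in each bin $B$. Then for every window its two second eigenvalues are within a factor $e^{C\epsilon}$ of those of the data.*

**Proof.** Let $I_B$ be the image of the hull of $B$ under $T_\Delta$. For bins $B,B'$, let $\ell$ and $\ell'$ be the least and greatest distances between points of $I_B$ and $I_{B'}$. Let $g$ be the maximum of $1$ and the lengths of the spaces between consecutive intervals from $I_B$ to $I_{B'}$. Call the pair *near* if $\ell^p\le g^p+\Lambda$, and *far* otherwise. Equal or consecutive bins are near.

For a near pair we claim that $\ell'-\ell\le3\xi\Lambda g^{1-p}$. If $g=1$ this holds because every interval has length at most $\xi$. If $g>1$, the space of length $g$ lies inside a gap of length at least $g$. An interval $I_B$ of positive length is contained in the hull of $B$. If it is at distance $u$ from that space, Lemma 7 bounds its length by $\xi(u+g^{1-p})$. The distances for $I_B$ and $I_{B'}$ sum to $\ell-g\le\Lambda g^{1-p}$, and the claim follows.

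Since $\ell'\le\ell+1\le3\Lambda^{1/p}g$, every near pair satisfies
$$(\ell')^p-\ell^p\le p\,3^p\xi\Lambda^2=\epsilon.\tag{9}$$

Now take either the data or the summary, and place each of its points anywhere in the interval $I_B$ of its bin. Let $\mathcal E_0$ be the part of $\mathcal E$ which comes from near pairs. A far pair $i,j$ is joined by a path with one point in each intervening bin. This path has at most $N$ edges, and by (9) each has weight at least $e^{-g^p-1}$. By Cauchy–Schwarz,
$$A_{ij}(f_i-f_j)^2\le n_in_je^{-g^p-\Lambda}\cdot Ne^{g^p+1}\mathcal E_0(f).$$
Summing over far pairs gives $\mathcal E_0\le\mathcal E\le(1+\epsilon)\mathcal E_0$. Similarly, far pairs contribute at most $2Nn_ie^{-\Lambda}\le\epsilon A_{ii}$ to $D_{ii}$. By (1) and (9), the choice of placement affects $\lambda_2$ by a factor of at most $e^{4\epsilon}$. We may therefore move all points of each bin to one location, the same for the data and the summary.

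It remains to compare configurations with different numbers of coincident points. Allow positive real counts. In a configuration with at least two points, splitting point $i$ into coincident points retains the old spectrum. It adds only the eigenvalue $D_{ii}/n_i$ to $L$, and only the eigenvalue $1$ to $L_{\mathrm N}$.

Neither added eigenvalue is below $\lambda_2$. For $L$, use the indicator of $i$ in (1), together with $D_{ii}\le n_i\sum_jn_j$. For $L_{\mathrm N}$, every $2\times2$ principal submatrix of $D^{-1/2}AD^{-1/2}$ is positive semidefinite, so interlacing gives $\lambda_2\le1$.

By passing through a common refinement, we may thus represent every bin by two coincident points of equal count without changing $\lambda_2$. The two resulting configurations have the same locations, and their counts agree to within a factor $1\pm\epsilon$. Eq. (1) completes the proof. $\square$

**Lemma 9.** $\sum_is_i\lesssim R^{\gamma+\eta}\theta^{-d}\log(2N)$.

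**Proof.** For each $i$ choose $v_i$ attaining $s_i$, and work in that projection. If $\rho(t_i)=1$, put $u=g=1$.

Otherwise let $J$ attain the minimum which defines $\rho(t_i)$, and choose the sign of $v_i$ so that $J$ lies to the right of $t_i$. Take powers of two $u,g$ with $u/2<\rho(t_i)\le u$ and $g\le|J|<2g$. In both cases $(t_i+u,t_i+g)$ contains no data, and $g/u\lesssim g^p$.

Group the indices by $u$, $g$ and the power of two $n$ with $n\le N_i(v_i)<2n$. There are $O(\log^2R\,\log 2N)$ groups. Within a group, join $i$ to the other indices counted by $N_i(v_i)$. This graph has average degree at most $4n-4$. By Turán's theorem it has an independent set $Y$ containing at least a fraction $1/(4n)$ of the group. The group therefore contributes at most $4|Y|$ to $\sum_is_i$.

Lemma 4 applies to $Y$, with $\theta/4$ in place of $\theta$ and $\min\{\eta,1\}/2$ in place of $\eta$. The result follows because
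$$(R/g)^\beta g^{p(d-1)/2}\lesssim R^\gamma\qquad\text{for }1\le g\le2R.\qquad\square$$

**Proof of Theorem 2.** Put $K=C\epsilon^{-2}\log(2N)$. Let $n_1=n_2=1$, and let $n_i=\max\{1,\lfloor1/(Ks_i)\rfloor\}$ for $i>2$. Retain each $x_i$ independently with probability $1/n_i$, and give it count $n_i$. The expected size is at most $2+2K\sum_is_i$.

By Lemma 7, each member of a bin $B$ is either retained with certainty or has $n_i\le5|B|/K$. By Bernstein's inequality, the total count in $B$ differs from $|B|$ by more than $\epsilon|B|$ with probability at most $2\exp(-\epsilon^2K/15)$.

Every bin, for every $v$, is the intersection of $\mathcal X$ with a slab. There are at most $(2N)^{O(d)}$ such subsets. For large $C$, a union bound and Markov's inequality therefore give a sample which has at most four times the expected size and satisfies the hypothesis of Lemma 8 for all $v$. Its total count is at most $2N$, and Lemma 9 bounds its size. $\square$

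### A.4 Proof of Theorem 5

In a given view, let $G$ be the largest distance between consecutive values $y_i$. The next lemma is a weighted form of the estimates which Hofmeyr et al. (2015) use to prove their maximum margin theorem.

**Lemma 10.** *For every summary and both Laplacians, $|\log\lambda_2+G^p|\le3\log(2N)$.*

**Proof.** The edges between consecutive points give $\mathcal E(f)\ge e^{-G^p}(\max f-\min f)^2/(2N)$. The denominator in (1) is at most $(2N)^2(\max f-\min f)^2$. In the other direction, the indicator of one side of the largest gap has $\mathcal E(f)\le N^2e^{-G^p}$ and denominator at least $1/2$. $\square$

If $N\le R^{pd}$ and $R$ is large, an accurate summary therefore satisfies
$$|G_{\rm summary}^p-G_{\rm data}^p|\le2R^c.\tag{10}$$

**Lemma 11.** *Take $n\ge2$ views, and datasets $\mathcal X_S$ of at most $R^{pd}$ points, indexed by the non-empty sets $S\subseteq\{1,\dots,n\}$. Suppose there are numbers $g_i$ such that in view $i$ we have $G^p\le g_i$ if $i\in S$, and $G^p\ge g_i+5R^c$ otherwise. Then for some $S$, every summary of $\mathcal X_S$ which is accurate in these views has size $\gtrsim n/\log n$.*

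**Proof.** Suppose each dataset has an accurate summary with at most $m$ centres. Repeat centres so that there are exactly $m$, which does not change $G$. By (10), $S$ can be recovered by comparing $G$ with a fixed threshold in each view.

These comparisons are determined by the signs of $O(nm^2)$ affine functions of $(z_1,\dots,z_m)\in\mathbb R^{md}$. Any $H$ affine functions on this space have at most $(2H+1)^{md}$ sign patterns. Hence $2^n-1\le(Cnm^2)^{md}$, which gives the result. $\square$

**Proof of Theorem 5(a).** Let $\rho^2=R^{2c-p}$. Let $U$ be a maximal $\rho$-separated set of unit vectors whose last coordinate is at least $7/8$, so that $|U|\asymp\rho^{1-d}$. For non-empty $S\subseteq U$ define
$$x_u=\frac R2e_d-\frac R8u,\qquad\mathcal X_S=\{0\}\cup\{x_u:u\in S\}.$$
For $u,u'\in U$ we have
$$u^\top x_{u'}=u^\top x_u+\frac R{16}\|u-u'\|^2,\qquad u^\top x_u\ge\frac{5R}{16}.$$
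In direction $u$, the non-zero points project into an interval of length at most $R/4$. The largest gap is therefore the one next to the origin. It equals $u^\top x_u$ if $u\in S$, and is larger by at least $R\rho^2/16$ otherwise.

The corresponding values of $G^p$ differ by $\gtrsim R^{2c}$. Lemma 11 gives the lower bound $\gtrsim R^{(p-2c)(d-1)/2}/\log R$, which suffices for small $c$. $\square$

**Proof of Theorem 5(b) and (c).** Fix a totally real number field of large degree $q$, regarded as a subfield of $\mathbb R$. Real cyclotomic fields provide examples. Let $\mathcal O(H)$ be the set of its algebraic integers whose conjugates all have modulus at most $H$. We use three standard facts.

- The set $\mathcal O(H)$ has $\asymp H^q$ elements, of which $\asymp H^{q-1}$ have trace zero.
- Traces of algebraic integers are integers, and a non-zero square has positive trace.
- A non-zero element of $\mathcal O(H)$ has modulus at least $H^{1-q}$, because its norm is a non-zero integer.

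Put $H=R^{1/(2q+3)}$ and $s=(10dH^2)^{1-q}$. Distinct elements of $\mathcal O(5dH^2)$ differ by at least $s$. Call the elements of $\mathcal O(dH^2)$ *marks*. The dataset has three parts, the first of which is an enlargement of Pohoata's configuration.

*Algebraic points.* For $a\in\mathcal O(H)^{d-1}$ let $\tau_a=-\mathrm{Tr}\|a\|^2$. Include the point
$$P(a,\mu)=(Ha,\ \mu+2\|a\|^2)$$
for every mark $\mu$ with $\mathrm{Tr}\,\mu\ge\tau_a$. Call it *essential* if $\mathrm{Tr}\,\mu=\tau_a$. Taking $\mu=b-\|a\|^2$, with $b\in\mathcal O(H^2)$ of trace zero, shows that there are $\gtrsim H^{q(d+1)-2}$ essential points.

Define the linear functional $\phi_a(y,z)=z-2a^\top y/H$ on $\mathbb R^{d-1}\times\mathbb R$. Its norm lies between $1$ and $2\sqrt d$, and $\phi_a(P(a,\mu))=\mu$. Its values on the algebraic points lie in $\mathcal O(5dH^2)$, and
$$\mathrm{Tr}\,\phi_a(P(a',\mu'))=\tau_a+(\mathrm{Tr}\,\mu'-\tau_{a'})+\mathrm{Tr}\|a-a'\|^2.$$
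The last two terms are non-negative, and the last vanishes only if $a'=a$. Hence an essential point $P(a,\mu)$ is the only algebraic point at which $\phi_a=\mu$.

*A line with holes.* Put
$$w(\tau)=\frac s4\Big(1+\frac{\tau}{5qdH^2}\Big).$$
For $|\tau|\le qdH^2$ this lies in $[s/5,3s/10]$. That range includes the traces of all marks, and all the numbers $\tau_a-1$.

The *hole* at a mark $\mu$ is the open interval $J_\mu$ with centre $\mu$ and radius $w(\mathrm{Tr}\,\mu)$. The holes are disjoint, and $J_\mu$ contains no element of $\mathcal O(5dH^2)$ other than $\mu$.

Let $E=20dH^2$. Include $O(H^{2q})$ points $(0,z)$, with $z$ in $[-2E,2E]$ and outside the holes. Choose them to contain $\pm2E$ and the endpoints of all holes, and to have spacing at most $s/5$ away from the holes. Note that $\phi_a(0,z)=z$ for every $a$.

*Two anchors.* Include $P_+=(3H^2e_1,E)$ and $P_-=(9H^2e_1,-E)$. For every $a$, the values $\phi_a(P_\pm)$ are within $18H^2$ of $\pm E$. They therefore lie in $[-2E,2E]$, on opposite sides of all the holes.

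The dataset has $O(H^{q(d+1)})$ points, which is at most $R^{pd}$ for large $R$. Dilate it by $R/(CH^2)$ so that it lies in the ball of radius $R$. A difference of order $H^{-2q}$ between two gap lengths then becomes a difference of order $H$. Choose $c<1/(2q+3)$. Since $|G_1^p-G_2^p|\ge|G_1-G_2|^p$, any difference of this order or larger violates (10). We continue to state lengths before dilation.

To prove (b), take an accurate subset summary. In direction $e_1$ the data have $G=6H^2$. A subset which omits $P_-$ has $G\le4H^2$. A subset of at least two points which contains $P_-$ and omits $P_+$ has $G\ge8H^2$. The summary must therefore contain both anchors.

Now project by $\phi_a$. In the data, each hole with $\mathrm{Tr}\,\mu\ge\tau_a$ is bisected by $P(a,\mu)$, leaving pieces of length at most $3s/10$. Every other hole has length at most $2w(\tau_a-1)$, and this number is at least $2s/5$. Hence
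$$G_{\rm data}\le2w(\tau_a-1).$$
If the summary omits an essential point $P(a,\mu)$, then it has no point in $J_\mu$ and has an anchor on each side. Hence
$$G_{\rm summary}\ge2w(\tau_a).$$
These two bounds differ by $s/(10qdH^2)\asymp H^{-2q}$, contradicting (10). The summary thus contains every essential point, and has size
$$\gtrsim R^{(q(d+1)-2)/(2q+3)}.$$
The exponent tends to $(d+1)/2$ as $q\to\infty$, which proves (b).

To prove (c), retain any non-empty set $S$ of essential points, together with all the non-essential points. To the essential point $P(a,\mu)$ associate the view with direction $\phi_a$ and window the closure of $J_\mu$, both suitably normalised. Both ends of this window are occupied. The largest gap is $w(\tau_a)$ if the point is retained, and $2w(\tau_a)$ otherwise. Lemma 11 now gives the bound of part (b), up to a logarithmic factor, for arbitrary summaries. $\square$
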